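\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\Cc}{\mathbb C}
\newcommand{\J}{\mathbb J}
\newcommand{\M}{\mathbb M}
\newcommand{\K}{\mathbb K}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The Largest Step Size of a Three-Operator Splitting\\ with Forward and Resolvent Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
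The Davis-Yin splitting evaluates a $\beta$-cocoercive operator once per iteration and admits step sizes below $2\beta$. Anshika, Li, Ghosh and Zhang observed numerically that adding a resolvent of the same operator can allow much larger ones. We determine what such evaluations can achieve. Among nonexpansive three-operator splittings that act on a single vector and use $f\ge1$ forward and $r\ge0$ resolvent evaluations of the cocoercive operator, the largest step size is exactly $2\beta(\sqrt f+r)^2$. An explicit scheme attains it. If $f=1$ or $r=0$, every scheme with a larger step size diverges on a problem in the plane. The general bound follows from an exact minimax theorem for adaptive algorithms that mix the two kinds of evaluations.
\end{abstract}

\section{Introduction}
A splitting method solves a problem with several terms by treating each term separately, either through a forward evaluation or through a resolvent. A forward evaluation is usually cheaper, but it restricts the step size. Most methods make this choice once for each term.

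The Douglas-Rachford splitting (DRS) \cite{DR} was extended to two maximal monotone operators by Lions and Mercier \cite{LM}. It stores one vector and converges for every step size. Ryu \cite{Ryu} proved that, for three operators, no scheme acting on one vector can be built from resolvents alone. Davis and Yin \cite{DY} use one forward evaluation to solve
\begin{equation}\label{prob}
\text{find }x\in\X\text{ such that }0\in(\A+\B+\Cc)x,
\end{equation}
where $\A,\B$ are maximal monotone on a real Hilbert space $\X$ and $\Cc$ is $\beta$-cocoercive. Their operator
\[
T_{\rm DY}=\J_{\gamma\A}\circ(2\J_{\gamma\B}-I-\gamma\Cc\circ\J_{\gamma\B})+I-\J_{\gamma\B}
\]
is averaged for $\gamma<2\beta$. Anshika, Li, Ghosh and Zhang \cite{ALGZ} proposed to evaluate $\Cc$ in both ways within one iteration:
\begin{equation}\label{algz}
T_{\rm ALGZ}=\J_{\gamma\Cc}\circ\bigl(\J_{\gamma\A}\circ(2\J_{\gamma\B}-I-\gamma\Cc\circ\J_{\gamma\B})+\gamma\Cc\circ\J_{\gamma\B}\bigr)+I-\J_{\gamma\B}.
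\end{equation}
In their tests this iteration converges with $\gamma$ as large as $40\beta$. They prove averagedness under an orthogonality assumption and leave the general case open.

In this paper we answer the question behind \eqref{algz}: how large can the step size be when both kinds of evaluations of $\Cc$ are available? Suppose that one iteration uses $f\ge1$ forward evaluations of $\Cc$, $r\ge0$ resolvents of $\Cc$, and any number of resolvents of $\A$ and $\B$. With the step size of a general scheme as in Definition \ref{def}, the answer is
\begin{equation}\label{gmax}
\gamma_{\max}(f,r)=2\beta\bigl(\sqrt f+r\bigr)^2 .
\end{equation}
There are three main results.
\begin{enumerate}
\item An explicit nonexpansive scheme has step size $\gamma_{\max}$, and every smaller step size is attained by an averaged, convergent scheme (Theorem \ref{thm:scheme}). No structural assumption on the operators is needed.
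\item No nonexpansive scheme has a larger step size. If $f=1$ or $r=0$, no convergent scheme does (Theorem \ref{thm:barrier}). In particular, the two evaluations of $\Cc$ in \eqref{algz} can raise the limit from $2\beta$ to $8\beta$, and no further.
\item The same law governs arbitrary adaptive algorithms with a prescribed order of evaluations (Theorem \ref{thm:minimax}). Suppose that the remaining part of the problem is $\mu$-strongly monotone and is accessed by resolvents. Then the best guaranteed reduction of the distance to the solution is exactly
\begin{equation}\label{rate}
\frac1{\cosh\bigl(r\omega+\arcosh(\cosh^f\omega)\bigr)},\qquad \cosh\omega=1+2\beta\mu .
\end{equation}
This factor equals $1-\gamma_{\max}\mu+o(\mu)$ as $\mu\to0$.
\end{enumerate}

In the literature, general classes of splitting schemes have mostly been studied with one evaluation of each operator \cite{MT,MBG,ACGN}. Tight rates for particular schemes are given in \cite{Gis,RTBG}. Exact complexity results are known for linear equations \cite{Nem} and for fixed point problems \cite{PR}, and bounds of optimal order are known for proximal oracles \cite{WS}. We are not aware of an earlier exact result that counts forward and resolvent evaluations of one operator separately.

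Several ingredients have earlier sources. The numbers $f$ and $2(r+1)^2$ behind the two extreme cases of \eqref{gmax} are classical for explicit Runge-Kutta methods on linear problems. They are the largest radius of a stability disk with $f$ stages \cite{JN} and the largest length of a stability interval with $r+1$ stages \cite{HS}. That cocoercivity allows unequal resolvent parameters in DRS is used in \cite{BDP,BRT}, and acceleration by varying the parameters appears in \cite{CP,DY}. Our lower bound uses the resisting oracle technique \cite{NY} and an elementary case of interpolation in nest algebras \cite{Lance}. An expression of the form $(\sqrt f+r)^2$ also governs search with classical and quantum queries \cite{Ros}, although we use no result from that theory.

Section \ref{sec:notation} collects notation and standard facts. Section \ref{sec:scheme} defines the class of schemes and presents the new one, whose convergence is proved in Section \ref{sec:conv}. Section \ref{sec:minimax} contains the minimax theorem, and Section \ref{sec:barrier} applies it to step sizes. Section \ref{sec:end} states what remains open.

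\section{Basic Notation and Fundamental Results}\label{sec:notation}
The following notation is used.
\begin{itemize}
\item $\J_{\sigma\A}=(I+\sigma\A)^{-1}$ is the resolvent of $\A$ with parameter $\sigma>0$.
\item For a closed subspace $V$, $\Pi_V$ is the orthogonal projection and $\mathcal N_V$ is the normal cone operator. Thus $\mathcal N_Vx=V^\perp$ for $x\in V$, and $\J_{\sigma(\mu I+\mathcal N_V)}=(1+\sigma\mu)^{-1}\Pi_V$.
\item $q=f+r$ is the total number of evaluations of $\Cc$.
\end{itemize}
A map $\Cc:\X\to\X$ is $\beta$-cocoercive if $\langle\Cc x-\Cc y,x-y\rangle\ge\beta\|\Cc x-\Cc y\|^2$ for all $x,y$. Equivalently, $I-2\beta\Cc$ is nonexpansive. A map is averaged if it equals $(1-\lambda)I+\lambda T$ with $T$ nonexpansive and $0<\lambda<1$.

We use two classical theorems. The first is the Krasnosel'ski\u\i--Mann theorem \cite[Theorem 5.15]{BC}: the iterates of an averaged map with a fixed point converge weakly to a fixed point. The second is Bernstein's inequality \cite[Section 5.1]{BE}: a real or complex trigonometric polynomial $p$ of degree at most $n$ satisfies $\max|p'|\le n\max|p|$.

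The next two identities follow by expanding the squares:
\begin{align}
\|y+\sigma c\|^2-\|y-\sigma'c\|^2&=(\sigma+\sigma')\bigl(2\langle y,c\rangle-(\sigma'-\sigma)\|c\|^2\bigr),\label{id1}\\
\|x\|^2+\|n\|^2&=\|p-n\|^2+\|m-n\|^2+2\langle p,m\rangle\quad\text{if }x+n=p+m.\label{id2}
\end{align}

\section{A Three-Operator Splitting Scheme with Large Step Sizes}\label{sec:scheme}
\subsection{Existing schemes and their step sizes}
A general scheme may use many resolvent parameters, so its step size has to be defined through its action.

\begin{defn}\label{def}
A \emph{scheme of type $(f,r)$} computes $Tz\in\X$ from $z\in\X$ by a fixed finite list of evaluations, subject to the following rules.
\begin{enumerate}[(i)]
\item Each evaluation applies $\J_{\sigma\A}$, $\J_{\sigma\B}$, $\J_{\sigma\Cc}$ or $\Cc$ to a linear combination of $z$ and earlier results. The output $Tz$ is also such a combination. The coefficients and the parameters $\sigma>0$ may vary along the list and may depend on $\beta$, but not otherwise on the problem or on $z$.
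\item The list contains $f$ forward evaluations of $\Cc$ and $r$ resolvents of $\Cc$.
\item There are real numbers $\rho\ne0$ and $\rho'$ such that, for every problem \eqref{prob}, the point $x+\rho b+\rho'\Cc x$ is fixed by $T$ whenever $b\in\B x$ and $-b-\Cc x\in\A x$.
\end{enumerate}
If $\A=\B=0$ and $\Cc\equiv g$ is constant, then $T0=-\gamma g$ for a number $\gamma$ independent of $g$. We call $\gamma$ the \emph{step size}. The scheme is \emph{nonexpansive} if $T$ is nonexpansive for every problem \eqref{prob}.
\end{defn}

The operators $T_{\rm DY}$ and $T_{\rm ALGZ}$ have types $(1,0)$ and $(1,1)$. For both, $\rho=\gamma$, $\rho'=0$, and the step size is the usual $\gamma$. Relaxation by $\lambda$ multiplies the step size by $\lambda$, and the $f$-th power of $T_{\rm DY}$ has type $(f,0)$ and step size $f\gamma$. Ryu's three-operator method \cite{Ryu} has no step size restriction, but it carries two vectors between iterations and is outside this class.

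\begin{rem}
The scheme \eqref{algz} is not nonexpansive for any $\gamma>0$, as a scalar test in the spirit of \cite{Hun} shows. Identify $\mathbb R^2$ with the complex plane. Let $\A=\mathcal N_{\{0\}}$, and let $\gamma\B$ and $\gamma\Cc$ be multiplication by $it$ and by $c=\gamma(1+i)/(2\beta)$. Then $T_{\rm ALGZ}$ is multiplication by $1-[(1+c)(1+it)]^{-1}$. For large $t>0$ the bracket has negative real part, so this number has modulus greater than one.
\end{rem}

\subsection{A new three-operator splitting}
Let $f\ge1$, $r\ge1$ and $\delta>0$, and put
\[
\sigma_j=(\sqrt f+j)\delta\quad(0\le j\le r),\qquad\rho=\sigma_r .
\]
The scheme needs a substitute for the resolvent of $\A+\B$. For $0<\sigma\le\rho$ and $0<t<2\rho$, define $(x,d,b^+)=\Phi_{\sigma,t}(w,b)$ by
\begin{equation}\label{Phi}
\begin{gathered}
p=\J_{\sigma\A}(w-\sigma b),\qquad v=\J_{\rho\B}(p+\rho b),\qquad
p'=\J_{\sigma\A}\Bigl(w-\sigma b-\frac{2\sigma}\rho(p-v)\Bigr),\\
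x=\frac{p+p'}2,\qquad d=\frac{w-x}\sigma,\qquad b^+=b+\frac t{\rho^2}(x-v).
\end{gathered}
\end{equation}
Algorithm \ref{alg1} first takes $f$ forward steps and averages the resulting vectors $d$. This average starts $r$ reflection steps whose parameters increase by $\delta$ each time.

\begin{algorithm}[!htb]
\caption{Evaluation of $Tz$ and of an estimate $Gz$ of $\Cc x^*$.}\label{alg1}
\begin{enumerate}
\item Compute $x_0=\J_{\rho\B}z$ and $b=(z-x_0)/\rho$.
\item For $j=1,\dots,f$, update $(x_j,d_j,b)\leftarrow\Phi_{\delta,\delta}(x_{j-1}-\delta\Cc x_{j-1},\,b)$.
\item With $\bar d=(d_1+\dots+d_f)/f$, update $(\hat x_0,\hat d_0,b)\leftarrow\Phi_{\sigma_0,\sigma_0}(x_f+\sigma_0\bar d,\,b)$ and put $u_0=\hat x_0-\sigma_0\bar d$.
\item For $j=1,\dots,r$, compute
\[
y_j=\J_{\sigma_{j-1}\Cc}u_{j-1},\qquad c_j=(u_{j-1}-y_j)/\sigma_{j-1},\qquad w_j=y_j-\sigma_jc_j .
\]
If $j<r$, update $(\hat x_j,\hat d_j,b)\leftarrow\Phi_{\sigma_j,2\sigma_j}(w_j,b)$ and put $u_j=\hat x_j-\sigma_j\hat d_j$.
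\item Compute $\tilde x=\J_{\rho\A}(w_r-\rho b)$. Return $Tz=\tilde x+\rho b$ and $Gz=(\tilde x-w_r)/\rho$.
\end{enumerate}
\end{algorithm}

One evaluation of $T$ uses $2q+1$ resolvents of $\A$ and $q+1$ resolvents of $\B$. The number of work vectors does not depend on $f$ and $r$.

\begin{lem}\label{lem:type}
Algorithm \ref{alg1} is a scheme of type $(f,r)$ with $\rho'=0$ and step size $\delta(\sqrt f+r)^2$.
\end{lem}
\begin{proof}
Let $c^*=\Cc x^*$, $b^*\in\B x^*$ and $-b^*-c^*\in\A x^*$. By \eqref{Phi},
\[
\Phi_{\sigma,t}(x^*-\sigma c^*,b^*)=(x^*,-c^*,b^*).
\]
Hence the run from $z^*=x^*+\rho b^*$ has $b=b^*$ throughout, $u_j=x^*+\sigma_jc^*$ and $w_j=x^*-\sigma_jc^*$. It returns $Tz^*=z^*$ and $Gz^*=c^*$.

If $\A=\B=0$, then $\Phi_{\sigma,t}(w,0)=(w,0,0)$. For $\Cc\equiv g$ we therefore get
\[
T0=-\Bigl(f\delta+\sum_{j=1}^r(\sigma_{j-1}+\sigma_j)\Bigr)g=-\delta(\sqrt f+r)^2g.\qedhere
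\]
\end{proof}

\section{Weak Convergence and Rates of the New Scheme}\label{sec:conv}
In this section we compare two runs on the same problem. The prefix $\Delta$ denotes the difference between corresponding quantities.

\begin{lem}\label{lem:Phi}
With $\kappa_t=\rho^2(2\rho/t-1)>0$, the map \eqref{Phi} satisfies
\[
2t\langle\Delta x,\Delta d\rangle\ge\rho^2\|\Delta b^+\|^2-\rho^2\|\Delta b\|^2+\kappa_t\|\Delta(b^+-b)\|^2 .
\]
\end{lem}
\begin{proof}
Put $e=(p-v)/\rho$ and $s=p'-p$. The three resolvents give
\[
a:=\frac{w-p}\sigma-b\in\A p,\qquad b+e\in\B v,\qquad a':=\frac{w-p'}\sigma-b-2e\in\A p'.
\]
Note that $(a+a')/2=d-b-e$, that $a'-a=-s/\sigma-2e$, and that $x-v=\rho e+s/2$. We now omit $\Delta$. Monotonicity yields
\begin{align*}
0&\le2\langle p,a\rangle+2\langle p',a'\rangle+4\langle v,b+e\rangle\\
&=4\langle x,d-b-e\rangle+\langle s,a'-a\rangle+4\langle v,b+e\rangle\\
&=4\langle x,d\rangle-4\langle x-v,b\rangle-\Bigl(4\rho\|e\|^2+4\langle e,s\rangle+\frac{\|s\|^2}\sigma\Bigr).
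\end{align*}
Since $\sigma\le\rho$, the last bracket is at least $4\|x-v\|^2/\rho$. Thus
\[
\langle x,d\rangle\ge\langle x-v,b\rangle+\|x-v\|^2/\rho .
\]
Multiplying by $2t$ and substituting $x-v=\rho^2(b^+-b)/t$ gives the claim.
\end{proof}

\begin{lem}\label{lem:energy}
If $0<\delta\le2\beta$, then Algorithm \ref{alg1} satisfies
\begin{equation}\label{energy}
\|\Delta Tz\|^2+\rho^2\|\Delta Gz\|^2+\delta(2\beta-\delta)\|\Delta\Cc x_0\|^2+\sum\kappa_t\|\Delta(b^+-b)\|^2\le\|\Delta z\|^2,
\end{equation}
where the sum runs over the calls of $\Phi$.
\end{lem}
\begin{proof}
We omit $\Delta$ inside norms and inner products. Let $b_{\rm in}$ and $b_{\rm out}$ be the first and last values of $b$. In Step 1, monotonicity of $\B$ gives
\[
\|z\|^2\ge\|x_0\|^2+\rho^2\|b_{\rm in}\|^2 .
\]
In Step 2 we have $x_{j-1}-\delta\Cc x_{j-1}=x_j+\delta d_j$, so cocoercivity gives
\[
\|x_{j-1}\|^2\ge\|x_j\|^2+\delta^2\|d_j\|^2+2\delta\langle x_j,d_j\rangle+\delta(2\beta-\delta)\|\Cc x_{j-1}\|^2 .
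\]
In Step 3 we have $x_f+\sigma_0\bar d=\hat x_0+\sigma_0\hat d_0$. Convexity of the squared norm and \eqref{id2} give
\[
\|x_f\|^2+\delta^2\sum_{j=1}^f\|d_j\|^2\ge\|x_f\|^2+\sigma_0^2\|\bar d\|^2\ge\|u_0\|^2+2\sigma_0\langle\hat x_0,\hat d_0\rangle .
\]
In Step 4 we have $c_j=\Cc y_j$ and $\sigma_j-\sigma_{j-1}=\delta\le2\beta$. By \eqref{id1} and $w_j=\hat x_j+\sigma_j\hat d_j$,
\[
\|u_{j-1}\|^2\ge\|w_j\|^2\quad(j\le r),\qquad\|w_j\|^2=\|u_j\|^2+4\sigma_j\langle\hat x_j,\hat d_j\rangle\quad(j<r).
\]
In Step 5 we have $w_r-\rho b_{\rm out}=\tilde x+\rho a$ with $a=-b_{\rm out}-Gz\in\A\tilde x$. By \eqref{id2} and monotonicity of $\A$,
\[
\|w_r\|^2+\rho^2\|b_{\rm out}\|^2\ge\|Tz\|^2+\rho^2\|Gz\|^2 .
\]
Add all these relations. Each call of $\Phi_{\sigma,t}$ contributes exactly the term $2t\langle x,d\rangle$. By Lemma \ref{lem:Phi}, these terms sum to at least $\rho^2\|b_{\rm out}\|^2-\rho^2\|b_{\rm in}\|^2+\sum\kappa_t\|b^+-b\|^2$. This proves \eqref{energy}.
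\end{proof}

\begin{thm}\label{thm:scheme}
Let $f,r\ge1$ and let $T$ be given by Algorithm \ref{alg1}.
\begin{enumerate}[(i)]
\item For $\delta=2\beta$, the scheme is nonexpansive and has step size $2\beta(\sqrt f+r)^2$.
\item If $0<\delta<2\beta$ and \eqref{prob} has a solution, then
\[
\Fix T=\{x+\rho b:\ b\in\B x,\ -b-\Cc x\in\A x\}.
\]
\item Under the assumptions of (ii), let $0<\lambda<1$. The averaged iteration $z^{k+1}=(1-\lambda)z^k+\lambda Tz^k$ has step size $\lambda\delta(\sqrt f+r)^2$. It converges weakly to some $z^*\in\Fix T$, and $x^*=\J_{\rho\B}z^*$ solves \eqref{prob}. Moreover,
\[
\|Tz^k-z^k\|^2\le\frac{\|z^0-z^*\|^2}{\lambda(1-\lambda)(k+1)},\qquad
\sum_{k\ge0}\|Gz^k-\Cc x^*\|^2\le\frac{\|z^0-z^*\|^2}{\lambda\delta^2(\sqrt f+r)^2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Lemmas \ref{lem:type} and \ref{lem:energy}. Lemma \ref{lem:type} also gives the inclusion $\supseteq$ in (ii).

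For the reverse inclusion, let $Tz=z$, and apply \eqref{energy} to $z$ and a point $x^*+\rho b^*$ of the right-hand set. All terms on the left except the first must vanish. Hence $b$ is constant during the run from $z$, and $Gz=\Cc x^*=\Cc x_0$. The equation $Tz=z$ now gives $\tilde x=x_0$. Steps 1 and 5 show that $b\in\B x_0$ and $-b-\Cc x_0\in\A x_0$, as required.

Weak convergence in (iii) is the Krasnosel'ski\u\i--Mann theorem. By \eqref{energy},
\[
\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\lambda(1-\lambda)\|Tz^k-z^k\|^2-\lambda\rho^2\|Gz^k-\Cc x^*\|^2 .
\]
Both estimates follow by summation, since $\|z^{k+1}-z^k\|$ is nonincreasing.
\end{proof}

For $r=0$, take the $f$-th power of $T_{\rm DY}$ with parameter $\delta$. By \cite{DY} it is averaged and convergent for $\delta<2\beta$, and by continuity it is nonexpansive for $\delta=2\beta$. So \eqref{gmax} is attained for all $f\ge1$ and $r\ge0$.

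\section{Exact Complexity of Forward and Resolvent Evaluations}\label{sec:minimax}
We now consider the problem $0\in(\M+\Cc)x$, where $\mu\ge0$, $\M-\mu I$ is maximal monotone and $\Cc$ is $\beta$-cocoercive. It is the case $\A=\M$, $\B=0$ of \eqref{prob}.

An \emph{algorithm of type $(f,r)$} is a deterministic procedure that makes $f$ forward evaluations of $\Cc$, $r$ resolvent evaluations of $\Cc$, and a bounded but arbitrary number of resolvent evaluations of $\M$. The order of the two kinds of evaluations of $\Cc$ is fixed in advance. The query points, the resolvent parameters and the output may be arbitrary functions of the earlier answers. In particular, there is no restriction on memory and no linear span assumption. Put
\[
h=1+2\beta\mu=\cosh\omega,\qquad\nu=h^2-1 .
\]

\begin{thm}\label{thm:minimax}
Let $\X$ be infinite dimensional, $f\ge1$, $r\ge0$ and $R>0$. Below, the minimum is over algorithms of type $(f,r)$, and the supremum is over problems with a solution $x^*$ such that $\|x^*\|\le R$.
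\begin{enumerate}[(i)]
\item If $\mu>0$ and the output $\hat x$ estimates $x^*$, then
\[
\min\sup\|\hat x-x^*\|=\frac R{\cosh\bigl(r\omega+\arcosh(h^f)\bigr)} .
\]
\item If $\mu=0$ and the output $\hat c$ estimates $\Cc x^*$, then
\[
\min\sup\|\hat c-\Cc x^*\|=\frac R{2\beta(\sqrt f+r)} .
\]
\end{enumerate}
\end{thm}

\subsection{A scalar recursion}
Fix an order of the $q$ evaluations of $\Cc$. Given $S_0\ge0$, put $P_0=(1+\nu S_0^2)^{1/2}$ and define, according to the kind of the $j$-th evaluation,
\begin{equation}\label{PS}
\begin{aligned}
\text{forward:}\quad&P_j=hP_{j-1},&&S_j=(S_{j-1}^2+P_{j-1}^2)^{1/2},\\
\text{resolvent:}\quad&P_j=hP_{j-1}+\nu S_{j-1},&&S_j=P_{j-1}+hS_{j-1}.
\end{aligned}
\end{equation}
Both steps preserve the relation $P_j^2=1+\nu S_j^2$. At a resolvent step we also have
\begin{equation}\label{PSid}
P_{j-1}=S_j-hS_{j-1},\qquad P_j=hS_j-S_{j-1},\qquad S_jP_{j-1}+S_{j-1}P_j=S_j^2-S_{j-1}^2 .
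\end{equation}

\begin{lem}\label{lem:order}
Let $S_0=0$. Then $P_q$ and $S_q$ are largest when all forward evaluations come first. In that case $P_q=\cosh(r\omega+\arcosh(h^f))$ if $\mu>0$, and $S_q=\sqrt f+r$ if $\mu=0$.
\end{lem}
\begin{proof}
For $\mu>0$, write $P_j=\cosh\phi_j$ and $S_j=\sinh\phi_j/\sinh\omega$. A resolvent step is $\phi\mapsto\phi+\omega$, and a forward step is $\phi\mapsto\arcosh(h\cosh\phi)$. For $\mu=0$, the steps are $S\mapsto S+1$ and $S\mapsto\sqrt{S^2+1}$.

In both cases the resolvent step is a translation, while the forward step is increasing and $1$-Lipschitz. Moving a forward step ahead of an adjacent resolvent step therefore cannot decrease the result. The formulas follow.
\end{proof}

\subsection{An optimal algorithm}
Let $N=I-2\beta\Cc$ and $\K=2\beta(\M-\mu I)$. A point $x^*$ is a solution exactly when
\[
Nx^*=hx^*+n^*\quad\text{with}\quad n^*\in\K x^* .
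\]

\begin{algorithm}[!htb]
\caption{Use \eqref{PS} with $S_0=0$ and the forward steps first. Initialize $x_0=n_0=0$.}\label{alg2}
\begin{enumerate}
\item For $j=1,\dots,f$, solve $hx_j+m_j=Nx_{j-1}$ with $m_j\in\K x_j$, and put
\[
n_j=(S_{j-1}^2n_{j-1}+P_{j-1}^2m_j)/S_j^2 .
\]
\item For $j=f+1,\dots,q$, solve successively
\begin{align*}
P_{j-1}p_j+S_{j-1}m_j&=P_{j-1}x_{j-1}+S_{j-1}n_{j-1},&&m_j\in\K p_j,\\
S_jy_j-S_{j-1}Ny_j&=P_{j-1}p_j-S_{j-1}n_{j-1},\\
P_jx_j+S_jn_j&=S_jNy_j-S_{j-1}y_j,&&n_j\in\K x_j .
\end{align*}
\item Return $\hat x=x_q$ if $\mu>0$, and $\hat c=-n_q/(2\beta)$ if $\mu=0$.
\end{enumerate}
\end{algorithm}

Each equation involving $\K$ is solved by one resolvent of $\M$, because $h>2\beta\mu$ and $P_j>\sqrt\nu S_j\ge2\beta\mu S_j$. The equation for $y_j$ is solved by one resolvent of $\Cc$ with parameter $2\beta S_{j-1}/(S_j-S_{j-1})$, and it then determines $Ny_j$. So Algorithm \ref{alg2} has type $(f,r)$.

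\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:minimax}]
By \eqref{PSid}, all equations remain true when $x_j,p_j,y_j$ are replaced by $x^*$ and $m_j,n_j$ by $n^*$. Let a tilde denote the difference from these values, and put
\[
\mathcal E_j=P_j^2\|\tilde x_j\|^2+S_j^2\|\tilde n_j\|^2 .
\]
At a forward step, nonexpansiveness of $N$ and monotonicity of $\K$ give $\|\tilde x_{j-1}\|^2\ge h^2\|\tilde x_j\|^2+\|\tilde m_j\|^2$. By convexity of the squared norm,
\[
\mathcal E_{j-1}\ge P_j^2\|\tilde x_j\|^2+P_{j-1}^2\|\tilde m_j\|^2+S_{j-1}^2\|\tilde n_{j-1}\|^2\ge\mathcal E_j .
\]
At a resolvent step, write $y'=Ny_j-Nx^*$. Then
\[
\mathcal E_{j-1}\ge\|S_j\tilde y_j-S_{j-1}y'\|^2\ge\|S_jy'-S_{j-1}\tilde y_j\|^2\ge\mathcal E_j .
\]
The first inequality uses \eqref{id2} and monotonicity. The two middle terms differ by $(S_j^2-S_{j-1}^2)(\|\tilde y_j\|^2-\|y'\|^2)\ge0$. The last inequality uses monotonicity again.

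Thus $\mathcal E_q\le\mathcal E_0=\|x^*\|^2$. Both bounds follow from Lemma \ref{lem:order}, since $n^*=-2\beta\Cc x^*$ when $\mu=0$.
\end{proof}

\subsection{A worst-case problem}
Let $\mathcal H=\mathbb R^{2q+2}$ have the orthonormal basis $e_1,e_1',\dots,e_{q+1},e_{q+1}'$. Put
\[
V=\spn\{e_1,\dots,e_{q+1}\},\qquad W_j=\spn\{e_i,e_i':i\le j\},\qquad W_0=\{0\}.
\]
The resolvents of $\mu I+\mathcal N_V$ preserve every $W_j$. The next lemma builds an operator $\Cc$ whose $j$-th evaluation reveals at most one further level.

\begin{lem}\label{lem:hard}
Fix any order of evaluations, and use \eqref{PS} with $S_0>0$. Let $X_q,Y_q\ge0$ satisfy $\nu X_q+Y_q>0$. There are an affine $\beta$-cocoercive map $\Cc$ on $\mathcal H$ and a zero $x^*$ of $\mu I+\mathcal N_V+\Cc$ such that:
\begin{enumerate}[(a)]
\item the $j$-th evaluation of $\Cc$ maps $W_{j-1}$ into $W_j$, whatever its resolvent parameter;
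\item $\|x^*\|^2\le P_q^2X_q+S_q^2Y_q$;
\item $\langle x^*,e_{q+1}\rangle=\sqrt{X_q}$ and $\langle\Cc x^*,e_{q+1}'\rangle=-\sqrt{Y_q}/(2\beta)$;
\item if $(X_q,Y_q)=(1,0)$, $S_0$ is fixed and $\mu\downarrow0$, then $x^*\to e_{q+1}$, $\Cc x^*\to0$ and $\Cc0\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: the solution.} For $j=q,\dots,1$, put $Z_j=\nu X_j+Y_j>0$ and define $\xi_j>0$, $\eta_j\ge0$ by
\[
\text{forward: }\ \xi_j^2=Z_j,\ \ \eta_j=0;\qquad
\text{resolvent: }\ \xi_j^2=\frac{S_jZ_j}{P_{j-1}},\ \ \eta_j^2=\frac{P_jZ_j}{S_{j-1}} .
\]
Then put $X_{j-1}=X_j+\xi_j^2$ and $Y_{j-1}=Y_j+\eta_j^2$. In both cases, \eqref{PS} and \eqref{PSid} give
\[
P_{j-1}^2\xi_j^2+S_{j-1}^2\eta_j^2=(S_j^2-S_{j-1}^2)Z_j=(P_j^2-P_{j-1}^2)X_j+(S_j^2-S_{j-1}^2)Y_j .
\]
Hence $P_j^2X_j+S_j^2Y_j$ does not depend on $j$. Define
\[
x^*=\sum_{j=1}^q\xi_je_j+\sqrt{X_q}\,e_{q+1},\qquad
n^*=\sum_{j=1}^q\eta_je_j'+\sqrt{Y_q}\,e_{q+1}',\qquad y^*=hx^*+n^* .
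\]
Since $\|x^*\|^2=X_0$ and $P_0\ge1$, property (b) holds. Also,
\[
\dist^2(x^*,W_j)=X_j,\qquad\dist^2(y^*,W_j)=X_j+Z_j .
\]

\emph{Step 2: two chains of subspaces.} We choose $W_{j-1}\subseteq D_j\subseteq E_j\subseteq W_j$ such that
\begin{equation}\label{dist}
\dist(x^*,D_j)=\dist(y^*,E_j).
\end{equation}
At a forward step, take $D_j=W_{j-1}$ and $E_j=W_j$. Then \eqref{dist} is the relation $X_{j-1}=X_j+Z_j$.

At a resolvent step, take
\[
D_j=E_j=W_{j-1}+\mathbb R\,(P_j\xi_je_j+S_j\eta_je_j').
\]
The orthogonal complement of $D_j$ in $W_j$ is spanned by $o=S_j\eta_je_j-P_j\xi_je_j'$. By \eqref{PSid},
\[
\langle x^*,o\rangle=S_j\xi_j\eta_j,\qquad\langle y^*,o\rangle=S_{j-1}\xi_j\eta_j,\qquad
\frac{\|o\|^2}{\xi_j^2\eta_j^2}=\frac{S_j^2}{\xi_j^2}+\frac{P_j^2}{\eta_j^2}=\frac{S_j^2-S_{j-1}^2}{Z_j}.
\]
It follows that
\[
\dist^2(x^*,D_j)=X_j+\frac{S_j^2Z_j}{S_j^2-S_{j-1}^2}
=X_j+Z_j+\frac{S_{j-1}^2Z_j}{S_j^2-S_{j-1}^2}=\dist^2(y^*,E_j).
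\]

\emph{Step 3: the operator.} Put $D_{q+1}=E_{q+1}=\mathcal H$. Both chains are increasing. For $1\le j\le q$, let
\[
u_j=(\Pi_{D_{j+1}}-\Pi_{D_j})x^*,\qquad v_j=(\Pi_{E_{j+1}}-\Pi_{E_j})y^* .
\]
Each of these two families is orthogonal, and $\|u_j\|=\|v_j\|$ by \eqref{dist}. Therefore
\[
Nx=\Pi_{E_1}y^*+\sum_{j:\,u_j\ne0}\frac{\langle u_j,x\rangle}{\|u_j\|^2}\,v_j
\]
is nonexpansive and satisfies $Nx^*=y^*$. Thus $\Cc=(I-N)/(2\beta)$ is $\beta$-cocoercive, and
\[
\Cc x^*=-\mu x^*-n^*/(2\beta).
\]
As $x^*\in V$ and $n^*\in V^\perp$, the point $x^*$ is a zero of $\mu I+\mathcal N_V+\Cc$, and (c) holds.

If $x\in D_j$, only indices less than $j$ contribute to the sum defining $Nx$. So $N(D_j)\subseteq E_j$. At a forward step this proves (a). At a resolvent step it shows that $\Cc$ maps $D_j$ into itself. The restriction of $\Cc$ to $D_j$ is maximal monotone, so every $\J_{\sigma\Cc}$ preserves $D_j$, and (a) follows again.

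In the setting of (d), the numbers $P_j,S_j$ have positive limits and $Z_q=\nu\to0$. By backward induction, all $\xi_j$ and $\eta_j$ tend to zero. Hence $x^*$ and $y^*$ tend to $e_{q+1}$, and $N0=\Pi_{E_1}y^*\to0$. This proves (d).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:minimax}]
Given an algorithm, apply Lemma \ref{lem:hard} to its order of evaluations. Use $(X_q,Y_q)=(R^2/P_q^2,0)$ for (i) and $(X_q,Y_q)=(0,R^2/S_q^2)$ for (ii), so that $\|x^*\|\le R$.

For a linear isometry $\Theta:\mathcal H\to\X$, put
\[
\tilde\M=\mu I+\mathcal N_{(\Theta V^\perp)^\perp},\qquad\tilde\Cc=\Theta\circ\Cc\circ\Theta^* .
\]
This is an admissible problem with solution $\Theta x^*$. Writing $w_\perp=w-\Theta\Theta^*w$, we have
\[
\J_{\sigma\tilde\M}w=\frac{\Theta\Pi_V\Theta^*w+w_\perp}{1+\sigma\mu},\qquad
\J_{\sigma\tilde\Cc}w=\Theta\J_{\sigma\Cc}(\Theta^*w)+w_\perp .
\]

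We choose $\Theta$ while the algorithm runs. When the $j$-th query to $\tilde\Cc$ is submitted, choose $\Theta e_j$ and $\Theta e_j'$ orthonormal, and orthogonal to all vectors chosen earlier and to all query points so far, including this one. At the end, choose $\Theta e_{q+1}$ and $\Theta e_{q+1}'$ in the same way, and orthogonal to the output as well.

Every query point $w$ submitted before $\Theta e_j$ is chosen then satisfies $\Theta^*w\in W_{j-1}$. By (a) and the formulas above, each answer depends only on vectors already chosen. The simulated run is therefore the true run on the final problem.

By (c), the error is at least $R/P_q$ in case (i), and at least $R/(2\beta S_q)$ in case (ii). Let $S_0\downarrow0$ and apply Lemma \ref{lem:order}.
\end{proof}

\begin{rem}
With $\delta=2\beta$, inequality \eqref{energy} gives
\[
\|Gz-\Cc x^*\|\le\frac{\|z-z^*\|}{2\beta(\sqrt f+r)},\qquad z^*=x^*+\rho b^* .
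\]
Taking $\B=0$ in Theorem \ref{thm:minimax}(ii) shows that no algorithm of the same type has a better constant. Thus Algorithm \ref{alg1} is exactly optimal for \eqref{prob} in this sense, although it never evaluates a resolvent of $\A+\B$.
\end{rem}

\begin{rem}
Suppose that a resolvent of $\Cc$ costs $\kappa\ge2$ forward evaluations, and that other costs are negligible. Ignoring rounding, the cheapest way to reach a value $\sqrt f+r\ge\kappa/2$ is to take $f=\kappa^2/4$ forward steps and then switch permanently to resolvents.
\end{rem}

\section{Application to the Largest Step Size}\label{sec:barrier}
We return to the schemes of Definition \ref{def}. All test problems below have the form
\begin{equation}\label{test}
\A=\mu I+\mathcal N_V,\qquad\B=\mathcal N_V,\qquad\Cc x=Lx+g,
\end{equation}
where $V$ is a subspace of a Euclidean space and $L$ is linear and $\beta$-cocoercive. Then $T$ is affine. Its linear part $\Lambda=\Lambda(\mu,L)$ is a fixed noncommutative polynomial in $\Pi_V$, $L$, and the operators $(1+\sigma\mu)^{-1}\Pi_V$ and $(I+\sigma L)^{-1}$.

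\begin{lem}\label{lem:affine}
If $x^*$ solves \eqref{prob} for the operators \eqref{test}, then $\Lambda$ is the identity on $V^\perp$ and
\[
T0=(1-\rho'\mu)(I-\Lambda)x^* .
\]
\end{lem}
\begin{proof}
We have $\Cc x^*\in-\mu x^*+V^\perp$, and every $b\in V^\perp$ is admissible in Definition \ref{def}(iii). Since $\rho\ne0$, all points of $(1-\rho'\mu)x^*+V^\perp$ are fixed by $T$.
\end{proof}

\begin{thm}\label{thm:barrier}
Consider a scheme of type $(f,r)$ with $f\ge1$ and step size $\gamma$.
\begin{enumerate}[(i)]
\item If the scheme is nonexpansive on $\mathbb R^{2q+2}$, then $\gamma\le2\beta(\sqrt f+r)^2$.
\item If $\gamma>2\beta(f+r)^2$, then it has unbounded orbits on a convex minimization problem in $\mathbb R^2$ with a unique solution.
\item If $r=0$ and $\gamma>2\beta f$, then it has unbounded orbits on a linear problem in $\mathbb R^2$ with a unique solution.
\end{enumerate}
\end{thm}
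\begin{proof}
(i) First take $\X=V=\mathbb R$, $L=0$ and $g=1$. Then $\Lambda$ is a number $\ell(\mu)$, and $x^*=-1/\mu$. By continuity and the definition of the step size, $T0\to-\gamma$ as $\mu\to0$. Lemma \ref{lem:affine} gives
\begin{equation}\label{ell}
\ell(\mu)=1-\gamma\mu+o(\mu).
\end{equation}

Next fix $S_0>0$. For $\mu>0$, apply Lemma \ref{lem:hard} with $(X_q,Y_q)=(1,0)$ and the order of evaluations of the scheme. Let $x_\mu$ be the solution and $L_\mu$ the linear part of $\Cc$. By (a), $T0\in W_q$. For small $\mu$, Lemma \ref{lem:affine} then gives $x_\mu-\Lambda(\mu,L_\mu)x_\mu\in W_q$. Properties (b) and (c) yield
\begin{equation}\label{two}
\|\Lambda(\mu,L_\mu)x_\mu\|^2\ge1,\qquad\|x_\mu\|^2\le1+\nu S_q^2=1+4\beta\bar S^2\mu+o(\mu),
\end{equation}
where $\bar S$ is the value of $S_q$ at $\mu=0$.

The linear $\beta$-cocoercive maps on $\mathcal H$ form a compact set. We can write
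\[
\Lambda(\mu,L)=\Lambda(0,L)+\mu\Gamma(\mu,L)
\]
with $\Gamma$ jointly continuous. Choose a sequence $\mu\downarrow0$ along which $L_\mu\to\bar L$. By (d), $x_\mu\to e:=e_{q+1}$ and $\bar Le=0$. Since $e\in V$, we have $\Lambda(\mu,\bar L)e=\ell(\mu)e$. By \eqref{ell}, $\Lambda(0,\bar L)e=e$ and $\Gamma(0,\bar L)e=-\gamma e$. Along the sequence,
\[
\|\Lambda(\mu,L_\mu)x_\mu\|^2=\|\Lambda(0,L_\mu)x_\mu\|^2-2\gamma\mu+o(\mu)\le\|x_\mu\|^2-2\gamma\mu+o(\mu),
\]
where the inequality uses nonexpansiveness. Comparison with \eqref{two} gives $\gamma\le2\beta\bar S^2$. Now let $S_0\downarrow0$ and apply Lemma \ref{lem:order}.

(ii) In $\mathbb R^2$, let $e=(1,0)^\top$ and $n=(\sin\theta,\cos\theta)^\top$. Take $\mu=0$, $V=\mathbb Re$, $L=\beta^{-1}nn^\top$ and $g=e$. All three operators are subdifferentials of convex functions. For $\sin\theta\ne0$, the unique solution is $x^*=-\beta e/\sin^2\theta$.

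The entries of $L$ and of $(I+\sigma L)^{-1}=I-\frac\sigma{\beta+\sigma}nn^\top$ are trigonometric polynomials of degree at most two. Hence $m(\theta)=\langle e,\Lambda e\rangle$ has degree at most $2q$. Lemma \ref{lem:affine} gives
\[
\langle e,T0\rangle=-\beta\,\frac{1-m(\theta)}{\sin^2\theta}.
\]
At $\theta=0$, the run from $0$ stays in $V$ and coincides with the run for $\A=\B=0$, $\Cc\equiv e$. Thus $T0\to-\gamma e$ as $\theta\to0$, and so $m''(0)=-2\gamma/\beta$. Applying Bernstein's inequality twice gives
\[
2\gamma/\beta\le4q^2\max|m| .
\]
If $\gamma>2\beta q^2$, then $|m(\theta)|>1$ for some $\theta$ with $\sin\theta\ne0$. Since $\Lambda$ is the identity on $V^\perp$, the number $m(\theta)$ is an eigenvalue of $\Lambda$. The iteration therefore has unbounded orbits.

(iii) Identify $\X=V=\mathbb R^2$ with the complex plane. Let $\mu=0$ and $g=1$, and let $L$ be multiplication by $c=(1-e^{i\theta})/(2\beta)$. Then $\Lambda$ is multiplication by a trigonometric polynomial $m(\theta)$ of degree at most $f$. For $c\ne0$, Lemma \ref{lem:affine} gives $T0=-(1-m(\theta))/c$, and this tends to $-\gamma$ as $\theta\to0$. Hence $|m'(0)|=\gamma/(2\beta)>f$. By Bernstein's inequality, $|m(\theta)|>1$ for some $\theta$ with $c\ne0$.
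\end{proof}

Theorems \ref{thm:scheme} and \ref{thm:barrier} together prove \eqref{gmax}. For $f=1$, the bounds in (i) and (ii) coincide. In that case $2\beta(r+1)^2$ is the exact threshold even if one asks only for convergence, and only on convex minimization problems.

\section{Concluding Remarks}\label{sec:end}
Resolvents of the cocoercive operator do enlarge the step size of a three-operator splitting, as the experiments in \cite{ALGZ} suggested. The largest step size of a nonexpansive scheme acting on one vector is $2\beta(\sqrt f+r)^2$. It grows linearly in the number of forward evaluations and quadratically in the number of resolvents.

Three questions are not settled here. First, when $f\ge2$ and $r\ge1$, we only locate the threshold for convergent schemes that need not be nonexpansive between $2\beta(\sqrt f+r)^2$ and $2\beta(f+r)^2$. Second, Theorem \ref{thm:minimax} does not cover algorithms that choose the kind of the next evaluation from earlier answers. Third, the operator in Lemma \ref{lem:hard} need not be a gradient, so for $f\ge2$ convex minimization may allow larger step sizes.

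\end{document}
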